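\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the oracle inequality for a\\ low-rank matrix single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mai's oracle inequality for the Gibbs estimator in the low-rank matrix single index model. The Cauchy--Schwarz inequality replaces the PAC-Bayesian bounds, and every estimate on the prior comes from shrinking a convex set towards one of its points. With the same estimator and the same temperature, we obtain leading constant $3$ and remove the term $d\log d\log(2ne)/n$.
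\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathbb{R}^{d\times d}\times\mathbb{R}$ with
\begin{equation}\label{model}
Y=f^\star(\langle X,B^\star\rangle)+\epsilon,\qquad \E[\epsilon\mid X]=0,
\end{equation}
where $\langle X,B\rangle=\mathrm{trace}(XB)$. Neither the measurable link $f^\star$ nor the matrix $B^\star$ is known. The latter is symmetric with $\|B^\star\|_F=1$, and the case of interest is that of small rank.

A model of this form was applied to brain connectivity data in \cite{weaver}. For the low-rank version, Mai \cite[Theorem 2.1]{mai} gave an oracle inequality for a draw from a Gibbs posterior. The argument there follows the PAC-Bayesian analysis of the sparse vector model by Alquier and Biau \cite{ab}, which builds on \cite{catoni}. It combines Bernstein's inequality, the variational formula for the Kullback--Leibler divergence, two deviation bounds, an expansion of the integrated risk with five error terms, and lemmas from \cite{ab,ma}. Steffen \cite{steffen} uses the same scheme for sparse multi-index models, with leading constant $3$. General bounds for Gibbs and fractional posteriors are given in \cite{bpy,sm,wy}. To apply them here one must still estimate the mass of the prior near a low-rank matrix.

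Write $\mathcal S_1^d$ for the symmetric $d\times d$ matrices of Frobenius norm one, and $\mathcal S_{1,+}^d$ for the positive semidefinite ones among them. The risk of a pair $(B,f)$ and its empirical version are
\[
R(B,f)=\E\big[(Y-f(\langle X,B\rangle))^2\big],\qquad
r_n(B,f)=\frac1n\sum_{i=1}^n\big(Y_i-f(\langle X_i,B\rangle)\big)^2,
\]
and the quantity to be bounded is the excess over $R^\star=R(B^\star,f^\star)$.

Our proof uses two elementary lemmas, both proved in full, and no Kullback--Leibler divergence. It rests on two observations. First, a posterior probability is a ratio that is at most one, so Cauchy--Schwarz separates its numerator from its denominator and gives an exponential tail at once. Second, the link, the squared eigenvalues and the leading eigenvectors can each be generated from a point of a convex set, so one volume comparison handles all three. This comparison works with joint laws, whereas the proof of \cite[Lemma 3.4]{mai} multiplies marginal probabilities of dependent variables.

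The ingredients have a history. Bounding numerator and denominator separately is standard in Bayesian asymptotics \cite{ggv} and is done for Gibbs posteriors in \cite{sm}; square roots of such quantities are used by Walker \cite{walker}. Lemma~\ref{lem:mgf} is a familiar Bernstein-type estimate, see \cite{ab,wy}. The shrinking argument is the one Blum and Kalai \cite{bk} used for universal portfolios. The Dirichlet density is bounded below as in \cite[Lemma 6.1]{ggv}, and generating uniform frames as polar factors is classical \cite{chikuse}. Our contribution is to assemble these into a short complete proof.

\section{Main result}

\subsection{Method}

We recall the setting and the estimator of \cite{mai}. For the risks to be defined, the links must live on an interval $I$ that almost surely contains $\langle X,B\rangle$ for $B=B^\star$ and for all candidate matrices $B$. In \cite{mai} $I=[-1,1]$, but any interval will do. We write $\|\cdot\|_\infty$ both for the supremum norm on $I$ and for the largest absolute entry of a matrix.

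\medskip
\noindent\textbf{Assumption N.} For some $\sigma,L>0$ and every integer $k\ge2$, $\E[|\epsilon|^k\mid X]\le \frac{k!}{2}\sigma^2L^{k-2}$.

\medskip
\noindent\textbf{Assumption B.} Almost surely $\|X\|_\infty\le1$, and $\|f^\star\|_\infty\le C$ for a known $C\ge1$.

\medskip
Fix differentiable functions $\varphi_j:I\to[-1,1]$, $j\ge1$, with $\|\varphi_j'\|_\infty\le jC_\phi$. For $1\le M\le n$ and $\Lambda>0$ let
\[
\mathcal B_M(\Lambda)=\Big\{\beta\in\mathbb R^M:\sum_{j=1}^M j|\beta_j|\le\Lambda\Big\},\qquad
\mathcal F_M(\Lambda)=\Big\{\sum_{j=1}^M\beta_j\varphi_j:\beta\in\mathcal B_M(\Lambda)\Big\}.
\]
The further condition $\beta_M\neq0$ in \cite{mai} removes a null set. Dropping it leaves the prior unchanged and only enlarges the class of competitors.

The prior is $\pi=\mu\otimes\nu$. The factor $\mu$ is the law of
\begin{equation}\label{prior}
B=V\diag(\sqrt{\gamma_1},\dots,\sqrt{\gamma_d})V^\top\in\mathcal S_{1,+}^d,
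\end{equation}
where $V$ is a uniform (Haar) orthogonal matrix and, independently, $\gamma$ has the Dirichlet law with parameters $\alpha_1,\dots,\alpha_d>0$ summing to one. Put $D_1=\min_i\alpha_i\le1/d$. The choice singled out in \cite{mai} is $\alpha_i=1/d$ for all $i$. The factor $\nu$ is the probability measure proportional to $\sum_{M=1}^n10^{-M}\nu_M$, where $\nu_M$ is the law of $\sum_{j\le M}\beta_j\varphi_j$ for $\beta$ uniform on $\mathcal B_M(C+1)$. In particular $\nu\ge10^{-M}\nu_M$.

Given the sample and $\lambda>0$, the estimator $(\hat B_\lambda,\hat f_\lambda)$ is one draw from the Gibbs posterior
\[
\dd\hat\rho_\lambda(B,f)\propto e^{-\lambda r_n(B,f)}\,\dd\pi(B,f).
\]

\subsection{Theoretical results}

Probabilities refer to the sample and the draw together.

\begin{theo}\label{thm}
Under Assumptions N and B, let $\lambda=n/(w+2C_1)$, where $w=64(C+1)\max[L,C+1]$ and $C_1=8[(C+1)^2+\sigma^2]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
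\begin{multline}\label{main}
R(\hat B_\lambda,\hat f_\lambda)-R^\star\le
\inf_{1\le M\le n}\ \inf_{(B,f)\in\mathcal S_{1,+}^d\times\mathcal F_M(C+1)}
\bigg\{3\big(R(B,f)-R^\star\big)\\
+\Xi\,\frac{M\log(Cn)+\rank(B)\,d\log(16n)+d\log\frac1{dD_1}+\log\frac2\delta}{n}\bigg\},
\end{multline}
where $\Xi=24(C+1)^2(1+5C_\phi)+16(w+2C_1)$.
\end{theo}

For $\alpha_i=1/d$ the term $d\log\frac1{dD_1}$ is zero. Take as competitor a minimizer $(B_M^\star,f_M^\star)$ of $R$ over $\mathcal S_{1,+}^d\times\mathcal F_M(C)$. Since $\Xi\ge3$, the inequality of \cite{mai} follows at once.

\begin{cor}[Theorem 2.1 of \cite{mai}]\label{cor:mai}
In the setting of Theorem~\ref{thm} with $\alpha_i=1/d$, with probability at least $1-\delta$,
\begin{multline}\label{original}
R(\hat B_\lambda,\hat f_\lambda)-R^\star\le\Xi\inf_{1\le M\le n}\bigg\{R(B_M^\star,f_M^\star)-R^\star\\
+\frac{M\log(Cn)+\rank(B_M^\star)\,d\log(16n)+d\log d\log(2ne)+\log\frac2\delta}{n}\bigg\}.
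\end{multline}
Moreover, the term $d\log d\log(2ne)$ may be deleted.
\end{cor}

\begin{rem}\label{rem}
On three points we have read the statement in \cite{mai} as its original proof uses it. Examples at the end of Section~\ref{sec:proofs} show that it is false otherwise.
\begin{enumerate}
\item[(a)] Competitors are positive semidefinite. The text of \cite{mai} admits all of $\mathcal S_1^d$, but the prior \eqref{prior} charges only $\mathcal S_{1,+}^d$, and \eqref{original} fails for the larger set. If the square roots in \eqref{prior} are given independent uniform signs, then \eqref{main} and \eqref{original} do hold over all of $\mathcal S_1^d$.
\item[(b)] For general $\alpha_i$, Theorem~\ref{thm} gives \eqref{original} with a factor $\log(1/D_1)$ in front of $d\log d\log(2ne)$. This factor plays the role of $C_{D_1}$ in \cite[Lemma 3.4]{mai}. Some dependence on $D_1$ is unavoidable.
\item[(c)] The rank printed as $\rank(B)$ in \cite{mai} is that of the competitor. Theorem~\ref{thm} also lets one compete with $B^\star\in\mathcal S_{1,+}^d$ and pay $\rank(B^\star)$. One cannot pair the risk of $B_M^\star$ with the rank of $B^\star$.
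\end{enumerate}
\end{rem}

The probability that the estimator lies in a set $\mathcal E$ is $\E[\hat\rho_\lambda(\mathcal E)]$, so the contraction result \cite[Corollary 2.2]{mai} is a restatement of \eqref{original}. The Sobolev rate \cite[Corollary 2.1]{mai} also follows, again without the extra term.

\begin{cor}\label{cor:sob}
In the setting of Theorem~\ref{thm}, let $\alpha_i=1/d$, $B^\star\in\mathcal S_{1,+}^d$, $I=[-1,1]$, and $\varphi_1=1$, $\varphi_{2j}(z)=\cos(\pi jz)$, $\varphi_{2j+1}(z)=\sin(\pi jz)$. Suppose that $\langle X,B^\star\rangle$ has a density bounded by $A$, and that $f^\star=\sum_j\beta_j^\star\varphi_j$ with $\sum_jj^{2k}(\beta_j^\star)^2\le6C^2/\pi^2$ for some $k\ge2$. Then, with probability at least $1-\delta$,
\[
R(\hat B_\lambda,\hat f_\lambda)-R^\star\le\Xi'\bigg\{\Big(\frac{\log(Cn)}n\Big)^{\frac{2k}{2k+1}}+\frac{\rank(B^\star)\,d\log(16n)+\log\frac2\delta}{n}\bigg\},
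\]
where $\Xi'$ depends only on $L,C,\sigma,C_\phi$ and $A$.
\end{cor}

\section{Proofs}\label{sec:proofs}

Put $K=C+1$. Every $f\in\mathcal F_n(K)$ satisfies $\|f\|_\infty\le K$ and $\|f'\|_\infty\le KC_\phi$. For $\theta=(B,f)\in\mathcal S_{1,+}^d\times\mathcal F_n(K)$ let
\[
h_\theta=f(\langle X,B\rangle)-f^\star(\langle X,B^\star\rangle),\qquad
\Delta(\theta)=R(\theta)-R^\star,\qquad
\Delta_n(\theta)=r_n(\theta)-r_n(B^\star,f^\star).
\]
Then $|h_\theta|\le2K$. By \eqref{model}, $\Delta_n(\theta)$ is the average of $n$ independent copies of $h_\theta^2-2\epsilon h_\theta$, and $\Delta(\theta)=\E h_\theta^2$.

\begin{lem}\label{lem:mgf}
In the setting of Theorem~\ref{thm}, every $\theta$ satisfies
\[
\E e^{-\lambda\Delta_n(\theta)}\le e^{-\lambda\Delta(\theta)/2}
\qquad\text{and}\qquad
\E e^{\lambda\Delta_n(\theta)}\le e^{3\lambda\Delta(\theta)/2}.
\]
\end{lem}

\begin{proof}
Let $s=\lambda/n$, $x=sh_\theta^2$ and $v=2sh_\theta$. Since $1/s\ge64K\max[L,K]$ and $1/s\ge16\sigma^2$, we have $x\le1/16$, $L|v|\le1/16$ and $\sigma^2v^2\le x/4$. Expanding the exponential and using $\E[\epsilon\mid X]=0$ and Assumption N,
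\[
\E[e^{\mp v\epsilon}\mid X]\le1+\frac{\sigma^2v^2}2\sum_{k\ge0}(L|v|)^k\le1+\frac x4\le e^{x/4}.
\]
As $e^y\le1+y+y^2$ for $|y|\le1$, and $(5x/4)^2\le x/4$, it follows that
\[
\E[e^{\pm(x-v\epsilon)}\mid X]\le e^{\pm x+x/4}\le1+(\tfrac12\pm1)x .
\]
Take expectations, use $\E x=s\Delta(\theta)$ and $1+y\le e^y$, and raise to the power $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Fix $M\le n$ and $\theta_0=(B_0,f_0)\in\mathcal S_{1,+}^d\times\mathcal F_M(K)$. Let $r=\rank(B_0)$, and let $H$ be the numerator of the fraction in \eqref{main} for this choice. Its four terms are nonnegative, and $H\ge d$. It is enough to show that
\begin{equation}\label{goal}
\Prob\big(\Delta(\hat B_\lambda,\hat f_\lambda)>u\big)\le\delta,\qquad\text{where } u=3\Delta(\theta_0)+\Xi H/n .
\end{equation}
Indeed, $u$ is not random, so we can then let it decrease to the infimum in \eqref{main}. If $d\ge n$, the event in \eqref{goal} is empty because $\Delta\le4K^2\le\Xi$. So assume $d<n$; in particular $n\ge2$.

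\medskip
\noindent\emph{A neighbourhood of the competitor.} With $t=n^{-2}$, let
\begin{equation}\label{nbhd}
\mathcal N=\big\{(B,f):\|B-B_0\|_F\le10t,\ \|f-f_0\|_\infty\le2Kt\big\}.
\end{equation}
Since $\|X\|_F\le d<n$, every $\theta\in\mathcal N$ has $|h_\theta-h_{\theta_0}|\le2Kt+10KC_\phi\,d\,t\le2K(1+5C_\phi)/n$. Together with $|h_\theta+h_{\theta_0}|\le4K$, this gives
\[
\Delta(\theta)\le a:=\Delta(\theta_0)+8K^2(1+5C_\phi)/n\qquad\text{for all }\theta\in\mathcal N .
\]
By the choice of $\Xi$ we have $u\ge3a+16H/\lambda$. Lemma~\ref{lem:prior} below, with $10\le n^4$ and $d<n$, yields
\begin{equation}\label{mass}
\log\frac1{\pi(\mathcal N)}\le6M\log n+8rd\log n+2d\log\frac1{dD_1}\le8H-2\log\frac1\delta .
\end{equation}

\noindent\emph{The posterior tail.} Let $Z=\int e^{-\lambda\Delta_n}\dd\pi$ and $q=\hat\rho_\lambda(\Delta>u)$, so that the probability in \eqref{goal} is $\E q$. The definition of $\hat\rho_\lambda$ and the Cauchy--Schwarz inequality give, respectively,
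\[
qZ=\int_{\{\Delta>u\}}e^{-\lambda\Delta_n}\dd\pi
\qquad\text{and}\qquad
\pi(\mathcal N)^2\le Z\int_{\mathcal N}e^{\lambda\Delta_n}\dd\pi .
\]
By Fubini's theorem and Lemma~\ref{lem:mgf}, $\E[qZ]\le e^{-\lambda u/2}$ and $\E[1/Z]\le e^{3\lambda a/2}/\pi(\mathcal N)$. Now use $q\le\sqrt q$, Cauchy--Schwarz once more, and \eqref{mass}:
\[
(\E q)^2\le(\E\sqrt q)^2\le\E[qZ]\;\E[1/Z]\le\frac{e^{-\lambda(u-3a)/2}}{\pi(\mathcal N)}\le\frac{e^{-8H}}{\pi(\mathcal N)}\le\delta^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:prior}
Let $B_0\in\mathcal S_{1,+}^d$ have rank $r$, let $f_0\in\mathcal F_M(K)$, and let $0<t\le1$. The set \eqref{nbhd} satisfies
\[
\pi(\mathcal N)\ge(t/10)^M\,(D_1t)^{2d}\,t^{rd}.
\]
\end{lem}

\begin{proof}
We use the following fact three times. Let $\mathcal C$ be a compact convex set of dimension $m$, and let $z_0\in\mathcal C$. Then the shrunken copy $(1-t)z_0+t\,\mathcal C$ lies in $\mathcal C$ and has $t^m$ times its volume. In any norm, its points are within $t\,\mathrm{diam}(\mathcal C)$ of $z_0$.

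Write $B_0=US_0U^\top$ with $U$ orthogonal and $S_0=\diag(\sqrt{p_1},\dots,\sqrt{p_d})$, where $p$ is a probability vector with $p_i=0$ for $i>r$. Write \eqref{prior} as $B=VSV^\top$, and let $U_r,V_r$ be the first $r$ columns of $U,V$.

\medskip
\noindent\emph{The link.} The set $\mathcal B_M(K)$ has $\ell^1$-diameter $2K$. Shrinking it towards the coefficients of $f_0$ shows that $\|f-f_0\|_\infty\le2Kt$ with $\nu_M$-probability at least $t^M$, hence with $\nu$-probability at least $(t/10)^M$.

\medskip
\noindent\emph{The eigenvalues.} In the coordinates $\gamma_1,\dots,\gamma_{d-1}$, the simplex has volume $1/(d-1)!\ge d^{-d}\ge D_1^d$. The Dirichlet density $\prod_{i=1}^d\gamma_i^{\alpha_i-1}/\Gamma(\alpha_i)$ is also at least $D_1^d$, because $\gamma_i^{\alpha_i-1}\ge1$ and $\alpha_i\Gamma(\alpha_i)=\Gamma(1+\alpha_i)\le1$. Shrink the simplex towards $p$ by the factor $t^2$. With probability at least $(D_1t)^{2d}$ we get
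\[
\|S-S_0\|_F^2=\sum_i(\sqrt{\gamma_i}-\sqrt{p_i})^2\le\sum_i|\gamma_i-p_i|\le2t^2 .
\]
(For $d=1$ we simply have $S=S_0$.)

\medskip
\noindent\emph{The eigenvectors.} Let $G$ be uniform on the unit ball of the operator norm in $\mathbb R^{d\times r}$, independent of $V$. Almost surely $W=G(G^\top G)^{-1/2}$ is defined and has orthonormal columns. It has the same law as $V_r$: the product $VW$ is distributed as $W$ by the orthogonal invariance of $G$, and as $V_r$ by that of $V$. The matrix $W$ is $G$ with its singular values replaced by one, and $U_r$ is an isometry, so
\[
\|W-G\|_{\op}=\max_{\|y\|_2=1}\big|\|Gy\|_2-1\big|\le\|G-U_r\|_{\op}.
\]
Shrinking the ball towards $U_r$ shows that $\|G-U_r\|_{\op}\le2t$ with probability at least $t^{rd}$. Hence $\|V_r-U_r\|_{\op}\le4t$ with probability at least $t^{rd}$.

\medskip
The three events are independent. On their intersection, $\|(V-U)S_0\|_F\le\|V_r-U_r\|_{\op}\|S_0\|_F\le4t$, so
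\[
B-B_0=V(S-S_0)V^\top+(V-U)S_0V^\top+US_0(V-U)^\top
\]
has Frobenius norm at most $\sqrt2\,t+4t+4t\le10t$.
\end{proof}

This completes the proof of Theorem~\ref{thm} and Corollary~\ref{cor:mai}. Nothing below is needed for them.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sob}}]
We truncate the series, as in \cite{ab}. By Cauchy--Schwarz, $\sum_jj|\beta_j^\star|\le C$, so $f_M=\sum_{j\le M}\beta_j^\star\varphi_j$ lies in $\mathcal F_M(C)$. By orthogonality, $\Delta(B^\star,f_M)\le A\sum_{j>M}(\beta_j^\star)^2\le AC^2M^{-2k}$. For $n\ge2$, use the competitor $(B^\star,f_M)$ in \eqref{main} with $M=\lceil(n/\log(Cn))^{1/(2k+1)}\rceil\le n$. Rounding up costs at most $\Xi\log(Cn)/n$, which the rank term absorbs. For $n=1$, use $\Delta\le4K^2$.
\end{proof}

\begin{proof}[\textbf{Proof of the claims in Remark~\ref{rem}}]
With random signs in \eqref{prior} and $B_0\in\mathcal S_1^d$, add to the proof of Lemma~\ref{lem:prior} the event that the signs match those of the eigenvalues of $B_0$. This adds at most $d\log2$ to the middle term of \eqref{mass}. The last inequality there still holds, and the rest of the proof is unchanged.

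In the examples, $I=[-1,1]$, $C=2$ and $C_\phi=\sigma=L=1$.

\medskip
\noindent\emph{(a) and (b).} Take $\varphi_j(z)=\max(z-\frac34,0)^{j+1}$, $f^\star=\varphi_1$, $\epsilon=0$ and $X=B^\star$. Then $Y=1/16$, and any pair $(B,f)$ with $\langle B^\star,B\rangle\le3/4$ predicts $0$ and has excess risk $1/256$. If $B^\star$ is an admissible competitor, we can fix $n$ so large that the right side of \eqref{original} with $\delta=1/2$ is below $1/256$.

For (a), let $B^\star=-e_1e_1^\top$. Every draw from \eqref{prior} has $\langle B^\star,B\rangle\le0$, so the bound fails almost surely.

For (b), let $d=2$ and $B^\star=\diag(1,1)/\sqrt2$, and let $\alpha_2\to0$. Then $\langle B^\star,B\rangle=(\sqrt{\gamma_1}+\sqrt{\gamma_2})/\sqrt2$ tends to $1/\sqrt2<3/4$ in prior probability. Since $\dd\hat\rho_\lambda/\dd\pi\le e^{4K^2\lambda}$, the bound fails with probability tending to one.

\medskip
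\noindent\emph{(c).} Let $d\ge2$, $\varphi_j(z)=z^j$, and let $\epsilon$ be standard normal and independent of $X$. Let $X$ be uniform on the $m=\binom d2$ matrices $e_ie_j^\top$ with $i<j$, and put $b=d^{-2}$ and $n=m/b^2$. Take $B^\star=yy^\top$, where $y$ is a unit vector whose products $y_iy_j$, $i<j$, are distinct. Given signs $\omega_{ij}$, set $f^\star(y_iy_j)=b\,\omega_{ij}$ and $f^\star=0$ elsewhere.

The matrix in $\mathcal S_1^d$ with off-diagonal entries $b\,\omega_{ij}$ and constant positive diagonal is diagonally dominant, so it lies in $\mathcal S_{1,+}^d$. With the link $\varphi_1$ it has risk $R^\star$. If \eqref{original} held with $\rank(B^\star)=1$ in place of $\rank(B_M^\star)$, then taking $M=1$ and integrating over $\delta$ would bound the expected excess risk by $O(d\log^2d/n)$, uniformly in $\omega$.

Now draw the signs uniformly at random. If $e_ie_j^\top$ occurs $n_{ij}$ times in the sample, any guess of $\omega_{ij}$ is wrong with conditional probability at least $\Phi(-b\sqrt{n_{ij}})$, where $\Phi$ is the standard normal distribution function. Since $\E[b^2n_{ij}]=1$ and $z\mapsto\Phi(-\sqrt z)$ is convex, the error probability is at least $\Phi(-1)$. A prediction of the wrong sign has squared error at least $b^2$. So the expected excess risk, averaged over $\omega$, is at least $\Phi(-1)\binom d2/n$. This is a contradiction for large $d$.
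\end{proof}

\begin{thebibliography}{99}

\bibitem{ab} P. Alquier and G. Biau. Sparse single-index model. \emph{Journal of Machine Learning Research} 14 (2013), 243--280.

\bibitem{bpy} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Annals of Statistics} 47 (2019), 39--66.

\bibitem{bk} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning} 35 (1999), 193--205.

\bibitem{catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

\bibitem{chikuse} Y. Chikuse. \emph{Statistics on Special Manifolds}. Springer, 2003.

\bibitem{ggv} S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics} 28 (2000), 500--531.

\bibitem{mai} T. T. Mai. On a low-rank matrix single index model. arXiv:2210.08851, 2022.

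\bibitem{ma} T. T. Mai and P. Alquier. Pseudo-Bayesian quantum tomography with rank-adaptation. \emph{Journal of Statistical Planning and Inference} 184 (2017), 62--76.

\bibitem{steffen} M. F. Steffen. PAC-Bayes bounds for high-dimensional multi-index models with unknown active dimension. arXiv:2303.13474, 2023.

\bibitem{sm} N. Syring and R. Martin. Gibbs posterior concentration rates under sub-exponential type losses. \emph{Bernoulli} 29 (2023); arXiv:2012.04505.

\bibitem{walker} S. Walker. New approaches to Bayesian consistency. \emph{Annals of Statistics} 32 (2004), 2028--2043.

\bibitem{wy} C. Wang and Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

\bibitem{weaver} C. Weaver, L. Xiao and M. A. Lindquist. Single-index models with functional connectivity network predictors. \emph{Biostatistics}, published online 2021.

\end{thebibliography}

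\end{document}
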